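# The Price of Holes: Learning Bi-Dimensional CDFs on Incomplete Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of $g(x)\cdot\mathbb P_{X\sim\mathcal D}(X\le x)$ from one-bit feedback when the learner is confined to a *menu*, an arbitrary known subset of a $K\times K$ grid. Up to a factor $K^{o(1)}$, we show that the minimax regret over worst-case menus is
$$\min\{T,\;K^{2/5}T^{3/5},\;K\sqrt T\},$$
and that estimating the CDF on the menu to accuracy $\epsilon$ takes $\min\{K\epsilon^{-5/2},K^2\epsilon^{-2}\}$ queries. For arbitrary menus in $[0,1]^2$ and distributions with bounded marginal densities, the minimax regret is $T^{5/7+o(1)}$. The lower bounds hold for profit maximization in bilateral trade, where unrestricted prices allow regret $\widetilde{\mathcal O}(T^{2/3})$. The upper bounds follow from an extremal theorem on CDFs, proved with an entropy inequality for locally decodable codes.

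## 1 Introduction

At each round $t$, a learner posts a point $x_t\in[0,1]^2$, observes the bit $\mathbb I(X_t\le x_t)$, and earns this bit times a known payoff $g(x_t)$. The leading example is a broker who posts one price to a seller and another to a buyer, and sees only whether they trade.

Castiglioni, Lunghi and Marchesi [CLM26a] obtain regret $\widetilde{\mathcal O}(T^{7/10})$ for every Lipschitz payoff. They build on the fact that $\widetilde{\mathcal O}(\epsilon^{-3})$ queries suffice to learn a CDF on a complete grid [CLM26b]. Eliminating suboptimal points leaves an *incomplete* grid, to which they could not extend this guarantee, so their algorithm puts some of the eliminated points back. The later $\widetilde{\mathcal O}(T^{2/3})$ algorithms for bilateral trade [CLM26c, BDFL26] also query a larger set than the one they need to learn.

In these works the holes are made by the learner, who may fill them again. Holes can also be imposed from outside. For instance, a broker may quote prices on a fine tick while having to choose its fee from a short schedule. This leads to our question:

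> How much of the statistical advantage of a CDF survives when the holes in the grid cannot be filled?

Take $K=1/\epsilon$. A complete grid costs about $\epsilon^{-3}$ queries. For an arbitrary subset, the available methods learn each point or each row separately, and both cost about $\epsilon^{-4}$. We show that the answer is $\epsilon^{-7/2}$.

### 1.1 Main Contributions

**Theorem** (Informal version of Theorems 3.1 and 3.2). *Up to a factor $K^{o(1)}$, worst-case menus in a $K\times K$ grid have minimax regret $\min\{T,K^{2/5}T^{3/5},K\sqrt T\}$ and sample complexity $\min\{K\epsilon^{-5/2},K^2\epsilon^{-2}\}$.*

The regret upper bound requires no regularity of $g$ and also holds against an oblivious adversary. The lower bound uses bilateral trade, with the menu of all price pairs whose spread is one of $m$ equally spaced values. Thus, once $K$ is polynomially larger than $T^{1/6}$, removing actions can make bilateral trade polynomially harder, even though the benchmark is restricted too. The theorem also rules out the $\widetilde{\mathcal O}(\epsilon^{-3})$ procedure for arbitrary subsets sought in [CLM26a, Section 1.2].

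When the marginals have bounded densities, no grid is needed.

**Theorem** (Informal version of Theorem 3.3). *For arbitrary menus in $[0,1]^2$ and distributions with bounded marginal densities, the minimax regret is $T^{5/7+o(1)}$.*

The previous upper bound in this setting was the $\widetilde{\mathcal O}(T^{3/4})$ given by discretization. Our upper bounds are information-theoretic: the algorithms come from the minimax theorem, and we make no claim about their running time.

### 1.2 Challenges and Techniques

All our results depend on the largest size of a *star*. This is a set of points at each of which a reference CDF can be moved by $\epsilon$, while barely moving at the others. We show that the largest size is essentially $K/\sqrt\epsilon$.

**Hiding a Needle.** Adding an atom changes a CDF on a whole quadrant. On $m$ equally spaced anti-diagonals, we cancel this change at every point but one by using $\mathcal O(m)$ further atoms. Whichever point we choose, the negative atoms lie on the same $m\times m$ lattice. A single distribution can therefore pay for all of them when $m\approx\epsilon^{-1/2}$.

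**A Failed Approach: Cutting the Grid Into Light Cells.** Cut the grid into $\epsilon^{-1/2}$ strips, and each strip into $\epsilon^{-1/2}$ cells of mass about $\epsilon$. On each cell, the CDF is nearly a function of the column plus a function of the row. This leaves about $K/\sqrt\epsilon$ parameters, which is the right count. However, the learner cannot check that a cell is light, since its corners need not be on the menu. Each alternative distribution in a star might pile up mass near its own point.

**Bounding Hidden Mass via Entropy.** We show that few alternatives can do so. Mass piled up in a window of rows produces pairs of columns that this alternative distinguishes and most other alternatives do not. Many such windows would give a two-query locally decodable code that is too short. We can therefore zoom in on smaller and smaller boxes while controlling the mass of the alternatives.

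**Choosing the Direction.** Zooming loses a factor when each column visits only a small fraction of the windows. We start from a strip in the direction in which the points of the star are closer together. The small mass of this strip compensates for exactly that loss.

### 1.3 Related Works

**CDF Learning and Profit Maximization.** The rate $T^{2/3}$ for one price is due to Kleinberg and Leighton [KL03]. The closest result on incomplete grids is the relative-learning procedure of [CLM26a]. It uses $\widetilde{\mathcal O}(\epsilon^{-3}+K\epsilon^{-2})$ queries to estimate differences between points joined by an L-shaped path inside the grid. An arbitrary menu may have no such paths. The estimation procedures of [CLM26c, BDFL26] apply to sets of near-optimal prices and sample from larger such sets.

**Star Numbers and Information Ratios.** The star number was introduced by Hanneke and Yang [HY15], and a scale-sensitive version appears in [FRSX21]. Our passage from stars to algorithms uses the analysis of Thompson sampling by Russo and Van Roy [RV16], together with minimax duality as in [BDKP15]. An information-based minimax argument for bilateral trade is given in [BDFL26].

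**Combinatorial Tools.** Lemma 2.3 is the inequality behind the lower bound of Goldreich, Karloff, Schulman and Trevisan for linear two-query codes [GKST06]. The axis-parallel cycles in Lemma 5.4 are the orthogonal cycles studied by Pach and Tardos [PT06].

## 2 Preliminaries

A *menu* is a nonempty set $\mathcal G\subseteq[0,1]^2$, and a payoff is any function $g:\mathcal G\to[-1,1]$. Both are known. The samples $X_t$ are i.i.d. from an unknown distribution $\mathcal D$ on $[0,1]^2$ with CDF $F$. The learner posts $x_t\in\mathcal G$ and observes $\mathbb I(X_t\le x_t)$. Its regret is
$$R_T=\sup_{x\in\mathcal G}\mathbb E\sum_{t=1}^T\big(g(x)\mathbb I(X_t\le x)-g(x_t)\mathbb I(X_t\le x_t)\big).$$
An oblivious adversary instead fixes the sequence $(X_t)$ in advance. An algorithm *$\epsilon$-learns* $\mathcal G$ if it queries only points of $\mathcal G$ and, for every $\mathcal D$, outputs $\widehat F$ with $\sup_{\mathcal G}|\widehat F-F|\le\epsilon$ with probability at least $2/3$.

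### 2.1 Bilateral Trade and Grids

Posting $p_s$ to the seller and $p_b$ to the buyer corresponds to $x=(p_s,1-p_b)$. The payoff is the spread $p_b-p_s=1-x_1-x_2$, which we call the *profit*.

We identify the point $(i,j)/(K-1)$ of the uniform grid $\mathcal G^U(K)$ with $(i,j)\in\{0,\dots,K-1\}^2$, and call $i$ its column and $j$ its row. When the menu lies in the grid, we may assume that $X$ does too, by rounding it up.

### 2.2 Stars and Two Standard Lemmas

**Definition 2.1.** Let $\epsilon\in(0,1]$ and $\xi\in[0,1)$. A finite set $S$ is an *$(\epsilon,\xi)$-star* if there are CDFs $\bar F$ and $(F_x)_{x\in S}$ such that, for every $x\in S$,
$$|F_x(x)-\bar F(x)|\ge\epsilon,\qquad |F_x(y)-\bar F(y)|\le\xi\epsilon\quad\forall y\in S\setminus\{x\}.$$

The next two lemmas are proved in Appendix A. The first is the usual bandit lower bound [ACFS02].

**Lemma 2.2.** *Let $2\le|\mathcal G|<\infty$, $g\ge1/6$ and $\Delta\le1/4$. Let $\bar F$ be a CDF such that, on $\mathcal G$, we have $\bar F\in[1/16,1/8]$ and $g\bar F$ is constant. Suppose that for every $x\in\mathcal G$ some CDF agrees with $\bar F+\Delta\,\mathbb I(\cdot=x)$ on $\mathcal G$. If $T\Delta^2\le|\mathcal G|/1000$, then every algorithm has $R_T=\Omega(\Delta T)$ on one of these CDFs, and no algorithm $(\Delta/3)$-learns $\mathcal G$ with $T$ queries.*

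**Lemma 2.3.** *Assign an integer vector to each of $V$ vertices. For each coordinate $l$, let $\mathcal M_l$ be a matching in which the two vectors on each edge differ in coordinate $l$ and in no other. Then $\sum_l|\mathcal M_l|\le\frac12V\log_2V$.*

## 3 Main Results and Proof Plan

Throughout, $K\ge4$ and $\eta>0$ is an arbitrarily small constant.

**Theorem 3.1.** *Let $\psi=\min\{T,K^{2/5}T^{3/5},K\sqrt T\}$. For every menu $\mathcal G\subseteq\mathcal G^U(K)$ and every payoff, some algorithm has $R_T=\mathcal O_\eta(K^\eta\psi)$, even against an oblivious adversary. Conversely, there is such a menu on which every algorithm has $R_T=\Omega(\psi)$ for the profit and some $\mathcal D$.*

**Theorem 3.2.** *Let $\epsilon\le1/4800$ and $\chi=\min\{K\epsilon^{-5/2},K^2\epsilon^{-2}\}$. Every menu in $\mathcal G^U(K)$ can be $\epsilon$-learned with $\mathcal O_\eta(K^\eta\chi)$ queries, and some menu requires $\Omega(\chi)$ queries.*

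**Theorem 3.3.** *Suppose that both marginals of $\mathcal D$ have density at most $\kappa$. For every menu $\mathcal G\subseteq[0,1]^2$ and every payoff, some algorithm has $R_T=\mathcal O_{\eta,\kappa}(T^{5/7+\eta})$. If $\kappa$ exceeds an absolute constant, then for every $T$ there is a menu on which the minimax regret for the profit is $\Omega(T^{5/7})$.*

The main step is the following extremal result.

**Theorem 3.4.** *Every $(\epsilon,K^{-\eta})$-star in $\mathcal G^U(K)$ has $\mathcal O_\eta(K^{1+\eta}/\sqrt\epsilon)$ points.*

Section 4 constructs large stars, and Section 5 proves Theorem 3.4. Section 6 turns bounds on stars into algorithms. Section 7 derives Theorems 3.1–3.3.

## 4 Hide a Needle Among Equally Spaced Spreads

For an integer $1\le m\le K/2$, let $M=\lfloor K/(2m)\rfloor\ge K/(4m)$ and
$$\mathcal G_m=\{(i,j):\ i+j+1\in\{M,2M,\dots,mM\}\}.$$
This menu has $Mm(m+1)/2\ge\max\{2,Km/8\}$ points.

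**Lemma 4.1.** *If $\Delta\le(40m)^{-2}$, then $\mathcal G_m$ and the profit admit CDFs as in Lemma 2.2.*

*Proof.* Write $i=aM+y$ and $j=bM+z$ with $0\le y,z<M$. A point is on the menu exactly when $y+z=M-1$ and $\ell:=a+b\le m-1$. Its profit is
$$g_\ell=\frac{K-(\ell+1)M}{K-1}\in[1/2,1].$$
Call $(aM,bM)$ a *corner* if $a+b\le m-1$.

**The reference distribution.** Let $f(\ell)=1/(16g_\ell)$ and $\sigma=M/(K-1)\in[\frac1{4m},\frac1m]$. Put mass $f(0)$ at the origin. At every other corner on an axis, put mass
$$f(\ell)-f(\ell-1)=\frac{\sigma}{16g_\ell g_{\ell-1}}\in[\sigma/16,\sigma/4].$$
At each remaining corner, put mass
$$f(\ell)-2f(\ell-1)+f(\ell-2)=\frac{\sigma^2}{8g_\ell g_{\ell-1}g_{\ell-2}}\in[\sigma^2/8,\sigma^2].$$
Every corner has mass at least $1/(256m^2)$. The masses on the axes telescope, so the total is at most $\frac18+\frac2{16}+\frac{m^2\sigma^2}2\le\frac34$. Put the remaining mass at $(K-1,K-1)$. On the menu we then have $\bar F=f(\ell)\in[1/16,1/8]$ and $g\bar F=1/16$.

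**The needle.** Fix a menu point $x=(i_0,j_0)=(a_0M+y_0,b_0M+z_0)$, and define
$$\begin{aligned}h(i,j)={}&\mathbb I(a=a_0,\,y\ge y_0)\,\mathbb I(b=b_0,\,z\ge z_0)\\&+\mathbb I(a\ge a_0,\,b>b_0)\big[\mathbb I(y\ge y_0)+\mathbb I(z>z_0)-1\big]\\&+\mathbb I(a>a_0,\,b\ge b_0)\big[\mathbb I(y>y_0)+\mathbb I(z\ge z_0)-1\big].\end{aligned}$$
On the menu we have $y+z=y_0+z_0$. Both brackets therefore vanish there, and $h$ is the indicator of $x$.

Let $\nu$ be the signed measure on the triangle $\{i+j<mM\}$ whose CDF on the triangle is $h$. Expanding the brackets gives seven terms, each a function of $i$ times a function of $j$. Their atoms, restricted to the triangle, are as follows.

- The first term has two positive unit atoms, and negative unit atoms at $(i_0,(b_0+1)M)$ and $((a_0+1)M,j_0)$.
- The bracket term containing $\mathbb I(y\ge y_0)$ has measure $\sum_{a\ge a_0}(\delta_{aM+y_0}-\delta_{(a+1)M})\otimes\delta_{(b_0+1)M}$. The other three indicators in the brackets give measures of the same form, up to a shift and an exchange of coordinates. Each of these four measures has at most $m$ positive atoms, and its negative atoms are at distinct corners.
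- Each term $-1$ gives at most one negative atom, at a corner.

The negative atoms of the first term are cancelled by positive atoms of the bracket terms containing $\mathbb I(y\ge y_0)$ and $\mathbb I(z\ge z_0)$. Hence $\nu\ge-6$ at corners, $\nu\ge0$ elsewhere, and the positive mass of $\nu$ is at most $4m+2$.

Add $\Delta\nu$ to the reference distribution, and restore total mass one at $(K-1,K-1)$. The result is a probability distribution because $6\Delta\le1/(256m^2)$ and $(4m+2)\Delta\le1/4$. Its CDF on the menu is $\bar F+\Delta\,\mathbb I(\cdot=x)$. ∎

## 5 Bound the Size of Stars

Fix an integer $r\ge6$ with $r\ge62/\eta$, and set
$$k=r^3,\qquad q=\lceil K^{1/k}\rceil,\qquad\Lambda=q^{r^2},\qquad L=q^{7r^2},\qquad n=1/\epsilon,\qquad\xi=K^{-\eta}.$$
Let $S$ be an $(\epsilon,\xi)$-star. Since $|S|\le K^2$, we may assume that $n\le K^2$ and that $K$ is large in terms of $r$. In particular, $q$ exceeds every quantity of the form $c(r)\log K$ that appears below. Moreover, $q\le K^{2/k}$, so
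$$q^{31r^2}\le K^\eta\qquad\text{and}\qquad\xi\le q^{-2r^2}.$$

Multiply the distributions of the star by $n$, obtaining measures $\bar\mu$ and $\mu_x$ of mass $n$. The functions $h_x=n(F_x-\bar F)$ satisfy
$$|h_x(x)|\ge1,\qquad|h_x(y)|\le\xi\quad\forall y\in S\setminus\{x\}.\tag{1}$$
For $i\le i'$ and $j\le j'$, they also satisfy
$$h_x(i',j')-h_x(i,j')-h_x(i',j)+h_x(i,j)=(\mu_x-\bar\mu)\big((i,i']\times(j,j']\big).\tag{2}$$

### 5.1 Triples and Frames

For a set $P$ of grid points, let $\operatorname{row}(P)$ and $\operatorname{col}(P)$ count the rows and columns that it meets. Its average degrees are
$$A(P)=|P|/\operatorname{row}(P),\qquad B(P)=|P|/\operatorname{col}(P).$$

**Lemma 5.1.** *Let $(P_l)$ be sets, not all empty, with $\sum|P_l|\ge\alpha\sum\operatorname{row}(P_l)$ and $\sum|P_l|\ge\beta\sum\operatorname{col}(P_l)$. Then some nonempty $P_l$ has $A(P_l)\ge\alpha/2$ and $B(P_l)\ge\beta/2$.*

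*Proof.* For each of the two inequalities, the sets violating it contribute less than half of $\sum|P_l|$. ∎

Given an interval $C$ of columns, a *$C$-triple* consists of three points in one row: a left point to the left of $C$, a middle point in $C$, and a right point to the right of $C$.

**Lemma 5.2.** *If $A(P)\ge q$, then there are an interval $C$ and disjoint $C$-triples in $P$ whose union $P'$ has $A(P')\ge A(P)/q^2$ and $B(P')\ge B(P)/q^2$.*

*Proof.* Start with $P$ inside an interval of $q^k$ columns. Split the current interval into $q$ equal parts, and greedily remove triples of points that lie in one row and in three different parts.

If the triples cover at least half of the current set, let $C$ be their most frequent middle part. Keep the triples with this middle part, and stop. Each average degree falls by a factor of at most $2q$.

Otherwise, at least half of the points remain, and the remaining points of each row meet at most two parts. By Lemma 5.1, we can restrict the remaining points to one part while dividing each average degree by at most $8$. Repeat inside that part.

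The second case cannot occur $k$ times, because a single column has $A=1<q/8^k$. The total loss is at most $2q\cdot8^k\le q^2$. ∎

**Definition 5.3.** A *frame* consists of a box $I\times H$ (a product of intervals), a nonempty set $P\subseteq S\cap(I\times H)$, a depth $d\le k$, and a number $\tau>0$, such that:

1. $H$ is partitioned into $q^d$ consecutive, possibly empty intervals called *slots*, and each column has at most $2L$ points of $P$ in each slot;
2. $\bar\mu(I\times H)\le\tau$, and $\mu_x(I\times H)\le\tau$ for every $x\in P$.

The *potential* of the frame is $\Phi=B(P)^2/(q^d\tau)$.

**Lemma 5.4.** *A frame with $A(P),B(P)\ge4$ has $\tau\ge1/q$.*

*Proof.* View $P$ as the edge set of a bipartite graph on its rows and columns. The graph has at least twice as many edges as vertices, so it has a subgraph of minimum degree at least $3$. It therefore has a cycle of length $\ell=\mathcal O(\log K)$, and $\ell\le q/2$.

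Let $x$ be a point of this cycle. By (1), the alternating sum of $h_x$ along the cycle has absolute value at least $1-\ell\xi\ge1/2$. On the box, we can write
$$h_x(i,j)=u(i)+v(j)+(\mu_x-\bar\mu)\big((I\times H)\cap([0,i]\times[0,j])\big),$$
where $u$ and $v$ account for the mass outside the box. The terms $u$ and $v$ cancel in the alternating sum, and the last term lies in $[-\tau,\tau]$. Hence $\ell\tau\ge1/2$. ∎

### 5.2 Choosing the First Frame

**Lemma 5.5.** *Let $m=|S|/K\ge q^{11r^2}$. After possibly exchanging the coordinates, there is a frame with $A(P)\ge L/q^4$, $B(P)\ge m/q^4$ and $q^d\tau\le4qn$.*

*Proof.* Cut the points of $S$ in each row into *runs* of $L$ consecutive points, leaving fewer than $L$ unused. Do the same in each column. At least half of the points of $S$ belong to both a row run and a column run.

Let $\bar\mu_1$ and $\bar\mu_2$ be the marginals of $\bar\mu$. The *extent* of a row run from column $i$ to column $i'$ is $\bar\mu_1((i,i'])$. The extent of a column run is defined in the same way with $\bar\mu_2$.

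Every extent lies in $[1/2,n]$. Indeed, let $y$ and $z$ be the first and last points of a run, and let $x$ be an interior point. Since $F_x(y)\le F_x(x)\le F_x(z)$, (1) gives $n(\bar F(z)-\bar F(y))\ge1-\xi$. The left-hand side is at most the extent.

Exchange the coordinates if necessary, so that at least $|S|/4$ points have row extent at most their column extent. By dyadic pigeonholing, there are $\omega\in[1/2,n]$ and a set $S_1$ of at least $|S|/q$ points, each with row extent in $[\omega,2\omega)$ and column extent at least $\omega$.

Group the columns into *strips* by the value of $\lfloor\bar\mu_1([0,i])/\omega\rfloor$. Group the rows into *slots* by the value of $\lfloor\bar\mu_2([0,j])/\omega\rfloor$. There are at most $\min\{K,2n/\omega\}$ slots. A column run of extent at least $\omega$ cannot lie inside one slot. Hence each column has at most $2L$ points of $S_1$ in each slot.

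There are at most $|S|/L$ row runs, and each one that meets $S_1$ meets at most three strips. Lemma 5.1 gives a strip in which $S_1$ has $A\ge L/(6q)$ and $B\ge m/(2q)$. Apply Lemma 5.2 to this part of $S_1$, and let $P$ be the set of middle points of the resulting $C$-triples. Then $A(P)\ge L/q^4$ and $B(P)\ge m/q^4$.

Let $(i,j^*)$ and $(i',j^*)$ be the outer points of a highest triple. They lie in one strip, so $\bar\mu((i,i']\times[0,j^*])\le\omega$. They are not in $P$, so for every $x\in P$,
$$(\mu_x-\bar\mu)\big((i,i']\times[0,j^*]\big)=h_x(i',j^*)-h_x(i,j^*)\le2\xi\le\omega.$$
Take the box $C\times[0,j^*]$ and $\tau=2\omega$. Restrict the slots to $[0,j^*]$, and add empty slots until their number is a power $q^d$. Then $d\le k$ and $q^d\le2qn/\omega$. ∎

### 5.3 Zooming In

**Lemma 5.6.** *Suppose that a frame has $A(P)\ge q^2$ and $B(P)\ge q^{10r^2}$. Then, for some $b\ge r$, there is a frame of depth $d-b-1\ge0$ whose set $P'$ and potential $\Phi'$ satisfy*
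$$A(P')\ge A(P)/q^6,\qquad B(P')\ge4,\qquad\Phi'\ge q^{-40b/r}\Phi.$$

*Proof.* For $0\le b\le d$, group the slots into $q^b$ *windows of level $b$*, each made of $q^{d-b}$ consecutive slots. The windows form a $q$-ary tree.

**Step 1: Regularizing the columns.** For each $x\in P$ and each level $b$, count the points of $P$ that share the column and the level-$b$ window of $x$. Round the count up to a power of $q$. At most $(k+1)^{k+1}\le q$ sequences can arise. Let $D_0\ge\dots\ge D_d$ be the most frequent one, and let $P_1$ be its set of points. Then $|P_1|\ge|P|/q$, and:

- (a) each column has at most $D_b$ points of $P_1$ in each window of level $b$;
- (b) the points of $P_1$ in each column meet at most $qD_0/D_b$ windows of level $b$;
- (c) $D_0\ge B(P)/q$, $B(P_1)\ge D_0/q^2$ and $D_d\le qL$.

For (b), the column has at most $D_0$ points of $P$, and each window in question contains more than $D_b/q$ of them. The middle inequality of (c) follows from $\operatorname{col}(P_1)D_0/q\le|P|\le q|P_1|$.

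Apply Lemma 5.2 to $P_1$. Let $E$ be the resulting family of $C$-triples, let $P_2$ be its union, and let $V=\operatorname{col}(P_2)$. Then
$$|E|\ge VD_0/q^5\ge\Lambda,\qquad A(P_2)\ge A(P)/q^3.$$

**Step 2: Finding gadgets.** Sort the triples by their right column, and cut the list into $\Lambda$ *classes*, each of size at most $2|E|/\Lambda$. The *span* of a class is the interval $(v_{\min},v_{\max}]$ between its extreme right columns. Different classes have disjoint spans.

A *gadget of level $b$* consists of three triples with the same left column and the same class, whose rows lie in three different children of one level-$b$ window. Its *center* is the middle point of the triple in the middle row.

Let $b^*$ be the first level with $D_{b^*}\le D_0/(\Lambda q^{r+6})$. It exists by (c). Take a maximal family of disjoint gadgets with levels in $[r,b^*)$.

Consider the unused triples with a given left column and class. By maximality, their rows meet at most two children of any window with level in $[r,b^*)$. They therefore meet at most $q^r2^k$ windows of level $b^*$. By (a), the total number of unused triples is at most
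$$V\Lambda q^r2^kD_{b^*}\le2^kVD_0/q^6\le|E|/2.$$

So there are at least $|E|/6$ gadgets. Pigeonhole on their level, and on the position of the middle row's child among the $q$ children. This gives a level $b\in[r,b^*)$ and a family $\mathcal E$ of gadgets with
$$|\mathcal E|\ge|E|/q^2\ge VD_0/q^7.\tag{3}$$
From now on, all windows have level $b$. Let $\mathcal E_W$ be the set of gadgets of $\mathcal E$ in the window $W$, and let $W^\circ$ be the child of $W$ in the selected position. Put
$$Z=q^b,\qquad J=D_0/D_b<\Lambda q^{r+6},\qquad J_*=\min\{J,\Lambda\}.$$
By (a) and (3),
$$|\mathcal E_W|\le VD_b\le q^7|\mathcal E|/J,\quad\text{and each class has at most }q^3|\mathcal E|/\Lambda\text{ gadgets.}\tag{4}$$
Summing over windows gives $Z\ge J/q^7$. The mass bound of the new frame will be
$$\gamma=\frac{q^{16}\tau Z}{JJ_*}\ge\frac{q^9\tau}{J_*}.$$
Lemma 5.4 gives $\tau\ge1/q$, so $\xi\le\tau/J_*\le\gamma/16$.

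**Step 3: Few windows hide much mass.** Call $W$ *loaded* if $\bar\mu(I\times W)>\gamma/4$. There are at most $4\tau/\gamma\le4J/q^9$ loaded windows. By (4), they hold at most $|\mathcal E|/4$ gadgets.

Call $W$ *heavy* if it is not loaded and the center $x_W$ of some gadget in $\mathcal E_W$ has $\mu_{x_W}(C\times W^\circ)>\gamma$. We claim that heavy windows also hold at most $|\mathcal E|/4$ gadgets.

Suppose otherwise. Then $\gamma<\tau$, and hence $J>q^9$. For each heavy $W$, fix such a center $x_W$ and let $j_W$ be its row. Define a function on columns by
$$Y_W(v)=h_{x_W}(v,j_W).$$

Consider a gadget $e$ in a heavy window $W$. Let $i$ be its left column, and let $(v_e,j)$ and $(v'_e,j')$ be the right points of its lowest and highest triples. The set
$$\Omega_e=\big((i,v_e]\times(j,j_W]\big)\ \cup\ \big((i,v'_e]\times(j_W,j']\big)$$
satisfies $C\times W^\circ\subseteq\Omega_e\subseteq I\times W$.

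The four points $(i,j)$, $(v_e,j)$, $(i,j')$ and $(v'_e,j')$ belong to $S$. They lie outside the columns of $C$, so none of them is a center. Applying (2) to the two rectangles of $\Omega_e$ and using (1), we get, for every heavy window $U$,
$$\big|h_{x_U}(v_e,j_W)-h_{x_U}(v'_e,j_W)-(\mu_{x_U}-\bar\mu)(\Omega_e)\big|\le4\xi.\tag{5}$$
For $U=W$, this gives
$$Y_W(v_e)-Y_W(v'_e)\ge\gamma-\gamma/4-4\xi\ge\gamma/2.\tag{6}$$

For a general $U$, let $\rho_U=\mu_{x_U}+\bar\mu$, and let $\Sigma_e$ be the span of the class of $e$. Use (2) to move from row $j_W$ to row $j_U$ in (5). This gives
$$|Y_U(v_e)-Y_U(v'_e)|\le\rho_U(I\times W)+\rho_U(\Sigma_e\times H)+4\xi.$$
Now sum over all gadgets in heavy windows. Windows are disjoint, spans are disjoint, and $\rho_U(I\times H)\le2\tau$. By (4),
$$\sum_e|Y_U(v_e)-Y_U(v'_e)|\le8q^7\tau|\mathcal E|/J_*.\tag{7}$$

Select each heavy window independently with probability $p=q^8/J$. For each selected $U$, draw an independent uniform $\theta_U\in[0,1)$. Label each of the $V$ columns $v$ of $P_2$ by the integer vector
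$$\big(\lfloor2Y_U(v)/\gamma+\theta_U\rfloor\big)_{U\text{ selected}}.$$
A gadget $e\in\mathcal E_W$ *survives* if $W$ is selected and the labels of $v_e$ and $v'_e$ agree in every coordinate other than $W$. By (6), they then differ in coordinate $W$.

A selected coordinate $U$ separates $v_e$ from $v'_e$ with probability at most $2|Y_U(v_e)-Y_U(v'_e)|/\gamma$. By a union bound and (7), the expected number of survivors is at least
$$p\left(\frac{|\mathcal E|}4-pZ\cdot\frac2\gamma\cdot\frac{8q^7\tau|\mathcal E|}{J_*}\right)=p|\mathcal E|\left(\frac14-\frac{16}q\right)\ge\frac{p|\mathcal E|}8.$$

Fix an outcome with at least this many survivors. In each window, the pairs $\{v_e,v'_e\}$ of the survivors form a loopless multigraph. Its maximum degree is at most $D_b$, by (a) and the disjointness of the gadgets. It therefore has a matching with at least a $1/(2D_b)$ fraction of its edges. By (3), these matchings have total size at least
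$$\frac{p|\mathcal E|}{16D_b}\ge\frac{qV}{16}>V\log_2K.$$
This contradicts Lemma 2.3 and proves the claim.

**Step 4: Choosing the new frame.** The windows that are neither loaded nor heavy hold at least $|\mathcal E|/2\ge|P_2|/(6q^2)$ gadgets. For each such window $W$, let $P_W$ be the set of centers of $\mathcal E_W$. We have $\sum_W\operatorname{row}(P_W)\le\operatorname{row}(P_2)$, and (b) gives $\sum_W\operatorname{col}(P_W)\le qJV$. By Lemma 5.1, one of these windows satisfies
$$A(P_W)\ge\frac{A(P_2)}{12q^2}\ge\frac{A(P)}{q^6},\qquad B(P_W)\ge\frac{|\mathcal E|}{4qJV}\ge\frac{B(P)}{q^{10}J}\ge4.$$

The set $P_W$, the box $C\times W^\circ$ with its slots, and the bound $\gamma$ form a frame of depth $d-b-1$. Its potential satisfies
$$\Phi'\ge\frac{B(P)^2}{q^{20}J^2}\cdot\frac Z{q^d}\cdot\frac{JJ_*}{q^{16}\tau Z}=q^{-36}\,\frac{J_*}J\,\Phi.$$
If $J\le\Lambda$, then $J_*=J$. Otherwise, $Z\ge\Lambda/q^7$ gives $b\ge r^2/2$, and so $J/J_*\le q^{r+6}\le q^{4b/r}$. Since $b\ge r$, both cases give $\Phi'\ge q^{-40b/r}\Phi$. ∎

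### 5.4 Proof of Theorem 3.4

Let $m=|S|/K$. It suffices to show that $m\le q^{31r^2}\sqrt n$, so we may assume $m\ge q^{11r^2}$. The frame of Lemma 5.5 has potential at least $m^2/(4q^9n)$.

Apply Lemma 5.6 as long as $B(P)\ge q^{10r^2}$. The levels $b$ sum to at most $k=r^3$, so there are at most $r^2$ applications. Hence $A(P)\ge L/q^{4+6r^2}\ge q^2$ throughout, and the potential falls by a total factor of at most $q^{40r^2}$.

The last frame has $4\le B(P)<q^{10r^2}$. By Lemma 5.4, its potential is at most $q^{20r^2+1}$. Therefore
$$m^2\le4q^{60r^2+10}\,n\le q^{62r^2}n.\qquad∎$$

## 6 From Stars to Algorithms

Let $\mathcal G$ be a finite menu and $\mathcal F$ a convex class of CDFs. Fix $\epsilon\in(0,1]$, $\xi\in(0,1)$ and an integer $N$. In this section we assume that, for every $\epsilon'\in[\epsilon,1]$, each $(\epsilon',\xi)$-star in $\mathcal G$ with CDFs in $\mathcal F$ has fewer than $N$ points. Set
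$$\Gamma=16N\xi^{-2}\log_2(2/\epsilon).$$

**Lemma 6.1.** *For every finite probability vector $(p_a)$, points $x_a\in\mathcal G$, and CDFs $F_a,\bar F\in\mathcal F$,*
$$\sum_ap_a|(F_a-\bar F)(x_a)|\le\epsilon+\sqrt{\Gamma Q},\qquad\text{where }Q=\sum_{a,a'}p_ap_{a'}\big((F_a-\bar F)(x_{a'})\big)^2.$$

*Proof.* Indices with $|(F_a-\bar F)(x_a)|<\epsilon$ contribute at most $\epsilon$. Group the other indices by the interval $[\epsilon_l,2\epsilon_l)$ containing this value, where $\epsilon_l=2^l\epsilon$. There are at most $\log_2(2/\epsilon)$ groups. Let $\pi_l$ be the weight of group $l$, and let $Q_l$ be the part of $Q$ with both indices in that group.

Draw $2N$ independent indices from $p$ conditioned on group $l$. An ordered pair of different draws $(a,a')$ *collides* if $|(F_a-\bar F)(x_{a'})|>\xi\epsilon_l$. In particular, two draws with the same point collide. More than $N$ pairs always collide, since otherwise deleting one draw from each would leave a star with at least $N$ points.

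A given pair thus collides with probability at least $1/(4N)$, so $Q_l\ge\pi_l^2\xi^2\epsilon_l^2/(4N)$. Group $l$ contributes at most $2\epsilon_l\pi_l\le4\sqrt{NQ_l}/\xi$. Cauchy–Schwarz over the groups finishes the proof. ∎

**Lemma 6.2.**

1. *Some algorithm has $R_T\le\epsilon T+\sqrt{\Gamma T\ln|\mathcal G|}$ for every $F\in\mathcal F$. If $\mathcal F$ contains all CDFs, this bound is also achievable against an oblivious adversary.*
2. *If $\mathcal F$ contains all CDFs, then $\mathcal G$ can be $16\epsilon$-learned with $\mathcal O(\Gamma\log^2(2|\mathcal G|/\epsilon))$ queries.*

*Proof.* In both games below, the learner has finitely many deterministic strategies. By the minimax theorem and compactness of the simplex, it suffices to bound the expected loss under each known, finitely supported prior on environments.

Let $a^*$ be a function of the environment with values in a finite set $\mathcal A$, and associate a point $x_a\in\mathcal G$ with each $a\in\mathcal A$. At round $t$, draw $a_t$ from the posterior $p_t$ of $a^*$, and post $x_{a_t}$.

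Let $F_{t,a}$ be the CDF of $X_t$ given the history and $a^*=a$, and let $\bar F_t=\sum_ap_{t,a}F_{t,a}$. By convexity, these CDFs belong to $\mathcal F$. Given the history, the mutual information between $a^*$ and the outcome of round $t$ is
$$\sum_{a,a'}p_{t,a}p_{t,a'}\,\mathrm{kl}\big(F_{t,a}(x_{a'}),\bar F_t(x_{a'})\big)\ge2Q_t,$$
by Pinsker's inequality, where $Q_t$ is the quantity in Lemma 6.1. The chain rule gives $\sum_t\mathbb EQ_t\le\ln|\mathcal A|$. Lemma 6.1 and Cauchy–Schwarz now yield
$$\mathbb E\sum_{t=1}^T|(F_{t,a^*}-\bar F_t)(x_{a^*})|\le\epsilon T+\sqrt{\Gamma T\ln|\mathcal A|}.\tag{8}$$

For the first claim, an environment is a distribution or a sequence, and $a^*$ is its best menu point. The conditional regret of round $t$ is $\sum_ap_{t,a}\,g(x_a)(F_{t,a}-\bar F_t)(x_a)$, so (8) applies.

For the second claim, an environment is a CDF $F$ together with a hidden test point $x^*\in\mathcal G$. The loss is $|\widehat F(x^*)-F(x^*)|$. Take
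$$a^*=(x^*,\lfloor F(x^*)/\epsilon\rfloor),\qquad x_{a^*}=x^*.$$
Then $|F_{t,a^*}(x^*)-F(x^*)|\le\epsilon$. Output $\frac1T\sum_t\bar F_t$ on $\mathcal G$, rounded down to multiples of $\epsilon$. By (8), the expected loss is at most $4\epsilon$ for $T=\lceil\Gamma\ln(2|\mathcal G|/\epsilon)\rceil$.

A single randomized algorithm therefore has $\mathbb E|\widehat F(x)-F(x)|\le4\epsilon$ for all $F$ and all $x\in\mathcal G$. At each point, its error is at most $16\epsilon$ with probability at least $3/4$. The pointwise median of $\mathcal O(\log(2|\mathcal G|))$ independent runs gives the claim. ∎

## 7 Putting Everything Together

Consider a menu in $\mathcal G^U(K)$, the class of all CDFs, and $\epsilon\ge K^{-2}/16$. Theorem 3.4 lets us apply Section 6 with $\xi=K^{-\eta}$ and
$$\Gamma=\mathcal O_\eta\big(K^{1+4\eta}\epsilon^{-1/2}\big).$$
In each proof below, we finish by rescaling $\eta$ by an absolute constant.

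### Proof of Theorem 3.1

**Upper bound.** If $K\le T\le K^6$, apply Lemma 6.2 with $\epsilon=(K/T)^{2/5}$. The regret is $\mathcal O_\eta(K^{2/5+3\eta}T^{3/5})$. If $T<K$, use $R_T\le2T$. If $T>K^6$, run Exp3 on the at most $K^2$ menu points, which gives regret $\mathcal O(K\sqrt{T\log K})$ [ACFS02].

**Lower bound.** Take
$$m=\max\big\{1,\lfloor\min\{K/2,(T/K)^{1/5}\}\rfloor\big\},\qquad\Delta=\tfrac1{1600}\min\big\{1,\sqrt{Km/T}\big\}.$$
Then $\Delta\le(40m)^{-2}$ and $T\Delta^2\le|\mathcal G_m|/1000$. Lemmas 4.1 and 2.2 give $R_T=\Omega(\min\{T,\sqrt{KmT}\})=\Omega(\psi)$. ∎

### Proof of Theorem 3.2

**Upper bound.** If $\epsilon\ge K^{-2}$, apply Lemma 6.2 with accuracy $\epsilon/16$. Otherwise, query each menu point $\mathcal O(\epsilon^{-2}\log K)$ times.

**Lower bound.** Take $\Delta=3\epsilon$ and $m=\lfloor\min\{K/2,(4800\epsilon)^{-1/2}\}\rfloor$. By Lemmas 4.1 and 2.2, learning $\mathcal G_m$ requires $\Omega(Km/\epsilon^2)=\Omega(\chi)$ queries. ∎

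### Proof of Theorem 3.3

**Upper bound.** The admissible CDFs form a convex class, and each is $\kappa$-Lipschitz in the $\ell_1$ norm. Cut the square into cells of side $1/T$. In each cell that meets the menu, keep one menu point whose payoff is within $1/T$ of the supremum in that cell. This leaves at most $T^2$ points and costs $\mathcal O(\kappa)$ regret.

Let $\epsilon=T^{-2/7}$ and $\eta\le1/2$. Choose the least $K\ge4$ with $2\kappa/(K-1)\le K^{-\eta}\epsilon/4$, so that $K=\mathcal O_\kappa(\epsilon^{-1/(1-\eta)})$. Let $\xi=K^{-\eta}/4$.

Rounding a point to the nearest point of $\mathcal G^U(K)$ changes each $F_x-\bar F$ by at most $\xi\epsilon$. For $\epsilon'\ge\epsilon$, rounding therefore turns an $(\epsilon',\xi)$-star into an $(\epsilon'/2,K^{-\eta})$-star. The star inequalities force the rounded points to be distinct. Theorem 3.4 gives $\Gamma=\mathcal O_{\eta,\kappa}(\epsilon^{-3/2-\mathcal O(\eta)})$, and Lemma 6.2 gives $R_T=\mathcal O_{\eta,\kappa}(T^{5/7+\mathcal O(\eta)})$.

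**Lower bound.** Use the construction of Section 4 with
$$m=\lfloor T^{1/7}\rfloor,\qquad K=8m^2,\qquad M=4m,\qquad\Delta=\tfrac1{1600}\sqrt{m^3/T}\le(40m)^{-2}.$$
Keep only the menu points with $y,z\ge m$. There are $m^2(m+1)$ of them. Place index $i$ at the position $\pi(i)=\frac13\big(1+\frac i{K-1}\big)$, which divides every profit by $3$. Replace each coordinate $i$ of $X$ by a uniform point of an interval, as follows.

| Index $i$ | Interval | Marginal mass of $i$ |
|---|---|---|
| $0$ | $[0,1/3]$ | at most $1$ |
| $K-1$ | $[2/3,1]$ | at most $1$ |
| a positive multiple of $M$ | $[\pi(i),\pi(i+m)]$ | at most $\sigma/4+m\sigma^2+(4m+2)\Delta=\mathcal O(1/m)$ |
| any other | $[\pi(i-1),\pi(i)]$ | at most $3\Delta=\mathcal O(1/m^2)$ |

In each case, the mass is at most a constant times the length of the interval. Every point lies in a bounded number of the intervals, so the marginal densities are $\mathcal O(1)$. Since $y,z\ge m$, the trade events at the retained menu points are unchanged almost surely. Lemma 2.2 gives $R_T=\Omega(\sqrt{m^3T})=\Omega(T^{5/7})$. ∎

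## A Omitted Proofs from Section 2

**Proof of Lemma 2.2.** Let $\bar{\mathbb P}$ and $\mathbb P_x$ be the laws of the transcript under $\bar F$ and under the alternative at $x$. Let $T_x$ count the queries at $x$. Only these queries distinguish the two laws, and each contributes at most $20\Delta^2$ to $\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_x)$. Pinsker's and Jensen's inequalities give
$$\frac1{|\mathcal G|}\sum_x\mathrm{TV}(\bar{\mathbb P},\mathbb P_x)\le\sqrt{\frac{10\Delta^2T}{|\mathcal G|}}\le\frac1{10}.$$
The average of $\mathbb E_xT_x$ over $x$ is thus at most $T/|\mathcal G|+T/10\le3T/5$. Under $\mathbb P_x$, each query away from $x$ costs at least $\Delta/6$, which proves the regret bound. An algorithm that $(\Delta/3)$-learns $\mathcal G$ would make each of these total variation distances at least $1/3$, a contradiction. ∎

**Proof of Lemma 2.3.** Let $Y$ be the vector of a uniformly random vertex. Partition the vertices into the edges of $\mathcal M_l$ and singletons, and let $\Pi_l$ be the part containing the random vertex. The coordinates $Y_{-l}$ other than $l$ are determined by $\Pi_l$. With entropy measured in bits,
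$$\log_2V\ge\mathsf H(Y)\ge\sum_l\mathsf H(Y_l\mid Y_{-l})\ge\sum_l\mathsf H(Y_l\mid\Pi_l)=\sum_l\frac{2|\mathcal M_l|}V.\qquad∎$$
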